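# A Tight Characterization of Avoiding Catastrophe by Asking for Help

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot undo its errors can still learn safely if it may consult a mentor. Plaut, Zhu and Russell showed that total regret and the query rate can both vanish if the mentor's policy class has finite Littlestone dimension, or has finite VC dimension and the inputs are smooth. We replace both conditions by necessary and sufficient ones. For adversarial inputs, we also determine the optimal tradeoff between regret and queries for *every* policy class. We define the *help dimension* $D(\varepsilon)$ of a class and show that, up to constants, regret $\varepsilon T$ over $T$ steps takes $\min\{T,D(\varepsilon)\}$ queries. Catastrophe is therefore avoidable with sublinear queries exactly when $\varepsilon D(\varepsilon)\to0$. Neural networks of any fixed architecture meet this condition. Convex sets meet it in the plane but not in three dimensions. For halfspaces in $\mathbb R^n$, the optimal regret with $Q$ queries is $\tilde\Theta(TQ^{-1-2/(n+1)})$.

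## 1 Introduction

Online learning usually asks for the average error per round to vanish. That goal is too weak when one error can injure a patient or destroy a vehicle. In such settings, the probability of *ever* causing irreparable harm should be small. A supervisor can make this possible, but supervision is expensive. This paper determines how much of it a given task requires.

### 1.1 The model

We use the model of Plaut, Zhu and Russell (2025). In each of $T$ rounds, the agent sees an input and either acts or hands the decision to a mentor. A round's payoff is the probability of surviving it, and is never revealed. Regret compares the agent's overall survival probability with the mentor's. We call a class of mentor policies *tractable* if some algorithm has worst-case regret $o(1)$ with $o(T)$ queries.

### 1.2 Our assumptions

We keep the *local generalization* assumption of that paper: copying what the mentor does at a nearby input loses little payoff. The agent knows a class containing the mentor's policy. We place no restriction on this class.

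### 1.3 Known guarantees

The main theorem of Plaut et al. (2025) assumes either finite Littlestone dimension, or finite VC dimension and smooth inputs. For inputs in $\mathbb R^n$, it gives regret $\tilde O(T^{-1/(2n+1)})$ with $\tilde O(T^{(4n+1)/(4n+2)})$ queries.

The same paper shows that the class of all policies is intractable. It also shows that thresholds on a line are tractable with adversarial inputs, although their Littlestone dimension is infinite. These results do not locate the boundary of tractability, or say how many queries a particular class needs.

### 1.4 Our results

The help dimension $D(\varepsilon)$ measures how long an adversary can keep *every* action at expected cost at least $\varepsilon$, for an observer who sees all of the mentor's earlier actions. Its definition involves no horizon and no query decisions.

We first show that regret of order $\varepsilon T$ is unavoidable with fewer than about $D(\varepsilon)$ queries (Theorem 4.1). We then give a matching algorithm (Theorem 5.2). Together these yield our main result (Theorem 5.3): the minimax regret of every class at every query budget, up to constants, and the equivalence
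$$\text{tractable with adversarial inputs}\iff \lim_{\varepsilon\to0}\varepsilon D(\varepsilon)=0 .$$

We also give tools for computing $D$ (Theorem 5.4), which produce Table 1. Among its rows, only the first has finite Littlestone dimension, and the last three have infinite VC dimension.

**Table 1.** Adversarial inputs in the unit ball of $\mathbb R^n$, with two actions. Tildes hide logarithmic factors.

| Policy class | $D(\varepsilon)$ | Minimax regret with $Q$ queries | Tractable |
|---|---|---|---|
| Finite Littlestone dimension | $O(\varepsilon^{-n/(n+1)})$ | $O(TQ^{-1-1/n})$ | Yes |
| Fixed network architecture | $\tilde O(\varepsilon^{-n/(n+1)})$ | $\tilde O(TQ^{-1-1/n})$ | Yes |
| Balls | $\tilde\Theta(\varepsilon^{-n/(n+1)})$ | $\tilde\Theta(TQ^{-1-1/n})$ | Yes |
| Halfspaces | $\tilde\Theta(\varepsilon^{-(n+1)/(n+3)})$ | $\tilde\Theta(TQ^{-1-2/(n+1)})$ | Yes |
| Convex sets, $n=2$ | $O(\varepsilon^{-4/5})$ | $O(TQ^{-5/4})$ | Yes |
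| Convex sets, $n\ge3$ | $\tilde\Theta(\varepsilon^{-(n-1)/2})$ | $\tilde\Theta(TQ^{-2/(n-1)})$ | No |
| All policies | $\Theta(\varepsilon^{-n})$ | $\Theta(TQ^{-1/n})$ | No |

Finally, we characterize tractability with smooth inputs (Theorem 6.1). The condition holds for VC classes and also for classes with uniformly thin decision boundaries, including convex sets in every dimension.

## 2 Related work

**Learning with irreversible costs.** The closest work is Plaut et al. (2025). We take from it the model and the idea of querying when a proposed action is not known to be nearly safe. Plaut, Liévano-Karim, Zhu and Russell (2026) recover its main theorem by a general reduction and extend it to Markov decision processes. Both papers give sufficient conditions inherited from ordinary online learning.

**Dimensions for online learning.** Our algorithm descends from the Standard Optimal Algorithm of Littlestone (1988). Filmus et al. (2023) characterize randomized mistake bounds by the expected depth of a tree and give a weighted version of that algorithm. We borrow both ideas. Our use of Bayesian adversaries follows the minimax duality approach of Abernethy et al. (2009). The additional difficulties here are that feedback must be bought, a query does not reveal the cost of an action, and one action can cause infinite multiplicative regret.

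**Abstention and selective sampling.** Li et al. (2008), Sayedi et al. (2010), and Zhang and Chaudhuri (2016) count the abstentions needed when few or no mistakes are allowed. Sekhari et al. (2023) bound queries through the eluder dimension of Russo and Van Roy (2013). Our count of "surprises" in Section 5.4 is a variant of that dimension. Random querying with importance weights comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Montasser (2026) uses brackets to control abstention in another model, and the partial policies of Section 6 are a relaxed form of brackets.

**Unobserved losses.** Joshi et al. (2025) learn from demonstrations when several answers are correct, and Dewasurendra (2026) proves an entropy-integral bound in that setting. Both receive a demonstration in every round. The integral in Theorem 5.4 is an analogue of their bounds, proved by the information method of Russo and Van Roy (2016). Guruganesh et al. (2021) study distance-based classification losses. Our volume argument for halfspaces uses the Steiner potential idea of Liu et al. (2021).

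## 3 Model

**Inputs and actions.** The input space $\mathcal X\subset\mathbb R^n$ is bounded (see Remark B.3 for unbounded inputs), and the action set $\mathcal Y$ is finite. The mentor's policy $\pi^m$ belongs to a known class $\Pi\subseteq\mathcal Y^{\mathcal X}$. Until Section 6, the input $x_t$ may depend arbitrarily on earlier rounds.

**Asking for help.** After seeing $x_t$, the agent either chooses $y_t\in\mathcal Y$ and observes nothing, or queries the mentor. A query reveals $\pi^m(x_t)$ and sets $y_t=\pi^m(x_t)$. Let $Q_T$ be the number of queries.

**Local generalization.** The payoff functions $\mu_t:\mathcal X\times\mathcal Y\to[0,1]$ may be chosen adaptively. Write $\mu_t^m(x)=\mu_t(x,\pi^m(x))$. For constants $L>0$ and $\mu_0\in(0,1]$, we assume that $\mu_t^m(x_t)\ge\mu_0$ and
$$|\mu_t^m(x)-\mu_t(x,\pi^m(x'))|\le L\|x-x'\|\qquad\text{for all }x,x',t.$$

**Regret.** The multiplicative and additive regrets are
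$$R_T^\times=\sum_{t=1}^T\log\frac{\mu_t^m(x_t)}{\mu_t(x_t,y_t)},\qquad R_T^+=\sum_{t=1}^T\big(\mu_t^m(x_t)-\mu_t(x_t,y_t)\big).$$
An *instance* consists of a mentor policy and a rule for choosing inputs and payoffs. A class is *tractable* if some algorithm, given $T$, has $\mathbb E Q_T=o(T)$ and expected regret at most $o(1)$, uniformly over instances. We will see that both regrets give the same notion.

**Costs.** The *cost* of action $y$ at input $x$ under policy $\pi$ is
$$\ell_\pi(x,y)=\min\{1,\operatorname{dist}(x,\pi^{-1}(y))\},$$
where the distance to the empty set is infinite. It is 1-Lipschitz in $x$ and vanishes at $y=\pi(x)$. Let $\Lambda_T=\sum_t\ell_{\pi^m}(x_t,y_t)$, $L_-=\min\{L,1\}$ and $L_+=\max\{L,1\}$.

**Lemma 3.1.**

1. *The payoffs $\mu_t=1-L_-\ell_{\pi^m}$ satisfy our assumptions and give $R_T^\times\ge R_T^+=L_-\Lambda_T$.*
2. *In every instance, $R_T^+\le L_+\Lambda_T$. If each round costs at most $\rho<1$, then $R_T^+\le L\Lambda_T$. If also $L\rho\le\mu_0/2$, then $R_T^\times\le2L\Lambda_T/\mu_0$.*

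*Proof.* Part 1 follows from $\ell_\pi(x,\pi(x'))\le\|x-x'\|$ and $-\log(1-u)\ge u$.

For Part 2, let $\ell$ be the cost of round $t$. If $\ell=1$, the payoff gap is at most 1. If $\ell<1$, taking the infimum over $x'$ with $\pi^m(x')=y_t$ gives
$$\mu_t(x_t,y_t)\ge\mu_t^m(x_t)-L\ell\ge\mu_t^m(x_t)(1-L\ell/\mu_0).$$
Finally, $-\log(1-u)\le2u$ on $[0,1/2]$. ∎

**The help dimension.** A *scenario* on $V\subseteq\Pi$ is a finitely supported distribution $P$ over tuples $(\pi,x_1,\dots,x_\tau)$ with $\pi\in V$. The length $\tau\ge0$ may be random, and the inputs may be correlated with $\pi$.

A *prefix* is a sequence $h=(x_1,z_1,\dots,x_{i-1},z_{i-1},x_i)$. It *occurs* if $\tau\ge i$, the first $i$ inputs are as listed, and $\pi(x_j)=z_j$ for all $j<i$. We identify $h$ with this event, call the $z_j$ *labels*, and write $x_h$ for the last input. Note that $\mathbb E_P\tau=\sum_hP(h)$.

**Definition 3.2.** A scenario is *$\varepsilon$-risky* if
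$$\mathbb E_P[\ell_\pi(x_h,y)\mid h]\ge\varepsilon\qquad\text{for all }y\in\mathcal Y\text{ and all }h\text{ with }P(h)>0 .$$
The *help dimension* $D(\varepsilon)$ is the supremum of $\mathbb E_P\tau$ over $\varepsilon$-risky scenarios on $\Pi$. It is nonincreasing in $\varepsilon$. Its inverse is $\varepsilon^*(q)=\inf\{\varepsilon>0:D(\varepsilon)\le q\}$.

**Misc.** Let $N(r)=O(1+r^{-n})$ be the least number of *cells* of diameter at most $r$ that partition $\mathcal X$. Let $V_h$ be the set of policies in $V$ that agree with the labels in $h$. An action $y$ is *$r$-safe for $V$ at $x$* if $\ell_\pi(x,y)\le r$ for all $\pi\in V$. The set of such actions is $A_r(V,x)$.

## 4 Avoiding catastrophe is impossible with too few queries

We begin with a lower bound that applies to every class. The proof is in Appendix A.

**Theorem 4.1.** *Let $k$ be an integer with $1\le k\le T$ and $k<D(\varepsilon)$. If an algorithm has $\mathbb EQ_T\le k/4$ on every instance, then on some instance*
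$$\mathbb ER_T^\times\ge\mathbb ER_T^+\ge L_-\,\varepsilon T/8 .$$
*This instance has a fixed input sequence and a mentor whose payoff is always 1.*

### 4.1 Intuition

The adversary draws from a risky scenario and repeats each input about $T/k$ times. Repetition teaches the agent nothing unless it queries. It cannot query in every block, and each block without a query costs about $\varepsilon T/k$.

**Example 4.2.** On the unit ball, let $\Pi_b$ contain the binary policies that equal $b$ outside a finite set. Action $b$ always has cost zero, so both $\Pi_0$ and $\Pi_1$ have $D\equiv0$.

Their union has $D(\varepsilon)=\Omega(\varepsilon^{-n})$. To see this, list $\Omega(\varepsilon^{-n})$ points at mutual distance at least $4\varepsilon$. Give them independent fair labels, and use one more fair bit as the label everywhere else. Given any prefix and action $y$, with probability $1/4$ both the current label and the background equal $1-y$. In that event $y$ costs at least $4\varepsilon$, so the scenario is $\varepsilon$-risky.

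Thus a union of two trivial classes can be intractable. This cannot happen for a notion of learnability governed by the VC or Littlestone dimension.

### 4.2 Formal definition of the construction

Lemma A.1 supplies an $\varepsilon$-risky scenario with $\tau\le k$ always and $\mathbb E\tau\ge k/2$. Draw $(\pi,x_1,\dots,x_\tau)$ from it, set $\pi^m=\pi$, and use the payoffs of Lemma 3.1(1). For $i=1,\dots,\tau$, present $x_i$ for a block of $\lfloor T/k\rfloor$ rounds. Fill the remaining rounds with a fixed input.

## 5 Avoiding catastrophe given small help dimension

We now show that risky scenarios are the only obstacle.

### 5.1 Intuition behind the algorithm

The agent keeps the set $V$ of policies consistent with its queries. For each $\pi\in V$, it also keeps a *debt* $g(\pi)$, which estimates what it has spent if $\pi$ is the mentor. A query is priced at 1. An action of cost $\ell$ is priced at $\lambda(\ell-2\varepsilon)$, for a parameter $\lambda>0$. The agent randomizes so that its debt plus the difficulty still ahead never increases.

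To control multiplicative regret, the agent uses only $\rho$-safe actions. Accordingly, let $\mathcal G(V)$ be the set of scenarios on $V$ such that
$$\mathbb E_P\big[(\ell_\pi(x_h,y)-2\varepsilon)\mathbf 1_h\big]\ge0\qquad\text{for all }h\text{ and all }y\in A_\rho(V_h,x_h).\tag{1}$$
Define the potential
$$\Phi(V,g)=\sup_{P\in\mathcal G(V)}\mathbb E_P[\tau+g(\pi)],\qquad\Phi(\emptyset,g)=-\infty .$$

**Definition 5.1.** Fix $V$, $g$ and $x$, and let $V^z=\{\pi\in V:\pi(x)=z\}$. For a probability vector $(a,(b_y)_{y\in A_\rho(V,x)})$, put
$$c(\pi)=a+\lambda\sum_yb_y\big(\ell_\pi(x,y)-2\varepsilon\big).$$
The vector is *balanced* if one of the following holds:

- $a=0$, and $c(\pi)\le0$ for all $\pi\in V$;
- $a>0$, and $\Phi(V^z,g+c/a)\le\Phi(V,g)$ for all $z\in\mathcal Y$.

> **Algorithm 1.** Inputs: $T,\varepsilon,\rho,k,\Pi$.
>
> Set $V\gets\Pi$, $g\gets0$ and $\lambda\gets k/(\varepsilon T)$. In each round $t$, choose a balanced vector $(a,b)$ for $(V,g,x_t)$ and draw one outcome from it:
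>
> - With probability $b_y$, take action $y$.
> - With probability $a$, query, observe $z=\pi^m(x_t)$, and set $V\gets V^z$ and $g\gets g+c/a$.

### 5.2 Main result

We first state the guarantee for a given $\varepsilon$.

**Theorem 5.2.** *Let $\varepsilon,k>0$ with $k\ge D(\varepsilon)$. Suppose that $\rho=1$, or that $\rho\in(0,1)$ and $4\varepsilon|\mathcal Y|N(\rho/2)\le\rho$. Then Algorithm 1 is well defined, and on every instance*
$$\mathbb EQ_T\le4k,\qquad\mathbb ER_T^+\le4L_+\,\varepsilon T .$$
*If $\rho<1$, then $L_+$ can be replaced by $L$. If moreover $L\rho\le\mu_0/2$, then $\mathbb ER_T^\times\le8L\varepsilon T/\mu_0$.*

Let $\mathcal R^+(T,Q)$ and $\mathcal R^\times(T,Q)$ be the minimax expected regrets among algorithms with $\mathbb EQ_T\le Q$ on every instance.

**Theorem 5.3.** *Let $\Pi$ be any nonempty policy class.*

1. *For every integer $Q$ with $1\le Q\le T/4$,*
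$$\frac{L_-}{8}\,T\,\varepsilon^*(4Q)\ \le\ \mathcal R^+(T,Q)\ \le\ 4L_+\,T\,\varepsilon^*(Q/4).$$
2. *The same lower bound holds for $\mathcal R^\times(T,Q)$. There is an $\varepsilon_0>0$, independent of $\Pi$, $T$ and $Q$, such that $\mathcal R^\times(T,Q)\le(8L/\mu_0)\,T\,\varepsilon^*(Q/4)$ whenever $\varepsilon^*(Q/4)<\varepsilon_0$.*
3. *For either regret, $\Pi$ is tractable if and only if $\varepsilon D(\varepsilon)\to0$ as $\varepsilon\to0$. In that case, one algorithm works for both regrets without knowing $L$ or $\mu_0$.*

**Universal constants.** The constants in Part 1 do not depend on the class, the dimension or the number of actions. If $L$ is known, rescaling distances makes $L_-=L_+=1$.

**Safety in each round.** When $\rho<1$, Algorithm 1 never loses more than $L\rho$ in payoff in any single round.

### 5.3 Proof sketch

The full proof is in Appendix B. The potential starts at most $2D(\varepsilon)$. This needs an argument, because (1) ignores unsafe actions. We show that adding a little probability to a few policies makes those actions risky too.

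Next, balanced vectors exist by a separation argument in at most $|\mathcal Y|+1$ dimensions. The normal to the separating hyperplane is the agent's distribution over querying and acting. The potential therefore never increases, which bounds the debt of the true mentor. In expectation, that debt accounts for all queries and costs.

### 5.4 Computing the dimension

Two more familiar quantities bound $D$.

Given $\pi\in\Pi$ and an input sequence, call a prefix $h$ of the labeled sequence a *$\gamma$-surprise* if $\pi(x_h)\notin A_\gamma(\Pi_h,x_h)$. Let $S(\gamma)$ be the largest possible number of $\gamma$-surprises in one sequence. A label already seen within distance $\gamma$ is $\gamma$-safe, so
$$S(\gamma)\le|\mathcal Y|N(\gamma).\tag{2}$$

Let $H(u)$ be the logarithm of the least number of parts in a partition of $\Pi$ such that $\ell_\pi(x,\pi'(x))\le u$ for all $x$ and all $\pi,\pi'$ in the same part. For $u<1$, this is the metric entropy of the action regions in Hausdorff distance.

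**Theorem 5.4.** *Let $0<\varepsilon/2\le\gamma\le1$. Then*
$$D(\varepsilon)\le S(\gamma)+\frac2\varepsilon\int_{\varepsilon/2}^{\gamma}H(u)\,du .$$
*If $\mathcal Y=\{0,1\}$ and $\Pi$ has Littlestone dimension $d$, then also $D(\varepsilon)\le S(\gamma)+d+d\gamma/\varepsilon$.*

In Table 1, $\mathcal X$ is the closed unit ball $B$, and policies are indicators of sets. Balls and halfspaces are open. "Convex sets" are the nonempty compact convex subsets of $\frac12B$.

The network row covers every family $\{\pi_\theta\}$ for which $\{(\theta,x):\pi_\theta(x)=1\}$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. This includes fixed architectures built from affine maps, products, ReLUs, sigmoids, softmax and thresholds, with unrestricted real weights.

**Corollary 5.5.** *The bounds in Table 1 hold for small $\varepsilon$, and for both regrets when $Q\le T/4$ is sufficiently large. The constants may depend on $n$, $L$, $\mu_0$ and the class.*

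Both results are proved in Appendix C.

## 6 Avoiding catastrophe with smooth inputs

Let $\mathcal Y=\{0,1\}$, and let $\mathcal X$ and all policies be Borel. Fix a probability measure $U$ on $\mathcal X$ and $\sigma\in(0,1]$. A sequence is *$\sigma$-smooth* if the law of each input, given the past, is at most $U/\sigma$.

A smooth adversary generally cannot repeat an input, so the relevant quantity now involves the horizon. A *smooth scenario* of length $k$ draws $\pi$ from a finitely supported distribution on $\Pi$. It then draws $x_1,\dots,x_k$ from a law that is $\sigma$-smooth given $\pi$. Define
$$r_i=\min_y\mathbb E\big[\ell_\pi(x_i,y)\,\big|\,x_1,\pi(x_1),\dots,x_{i-1},\pi(x_{i-1}),x_i\big],\qquad W_\sigma(k)=\sup\,\mathbb E\sum_{i=1}^k\min\{r_i,1/k\},$$
with the supremum over smooth scenarios.

**Theorem 6.1.** *For either regret, $\Pi$ is tractable with $\sigma$-smooth inputs if and only if $W_\sigma(k)\to0$ as $k\to\infty$.*

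Here is a way to check the condition. Let $K(\delta,\eta)$ be the least size of a set of Borel partial policies $f:\mathcal X\to\{0,1,*\}$ with two properties: every $f$ has $U(f=*)\le\delta$, and every $\pi\in\Pi$ has some $f$ with $U(f=1-\pi)\le\eta$.

**Corollary 6.2.** *Suppose that, for every $\delta>0$, $\log K(\delta,\eta)=o(\eta^{-1/n})$ as $\eta\to0$. Then $\Pi$ is tractable with $\sigma$-smooth inputs for every $\sigma$. This covers all classes of finite VC dimension. It also covers all classes satisfying*
$$\lim_{r\to0}\ \sup_{\pi\in\Pi}\ U\{x:\ell_\pi(x,1-\pi(x))\le r\}=0.\tag{3}$$

For convex sets and uniform $U$, the set in (3) lies within distance $r$ of the boundary and has measure $O(r)$. Smoothness therefore makes convex sets tractable in every dimension. The proofs are in Appendix D.

## 7 Conclusion and future work

We characterized when a mentor allows an agent to avoid catastrophe with a vanishing query rate. For adversarial inputs, one function of the class gives the whole tradeoff between regret and queries.

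**Remaining technical questions.** For smooth inputs, we characterize tractability with two actions but do not determine rates. Several rows of Table 1 have logarithmic gaps, and we do not know the exact exponent for planar convex sets.

**Computation.** We make no efficiency claim for Algorithm 1. A polynomial-time algorithm with the optimal rate for halfspaces would be a natural next step.

## A Proof of Theorem 4.1

### A.1 Proof roadmap

A scenario might owe its expected length to rare, very long sequences. We first remove this possibility and then analyze the construction of Section 4.2.

### A.2 Proof

**Lemma A.1.** *If $k\ge1$ is an integer and $k<D(\varepsilon)$, then some $\varepsilon$-risky scenario has $\tau\le k$ always and $\mathbb E\tau\ge k/2$.*

*Proof.* Among $\varepsilon$-risky scenarios with $\mathbb E\tau\ge k$, choose one whose maximum length is smallest.

Condition on $\tau\ge k$ and on any possible value of the first $k$ inputs and their labels. Then delete those inputs. The resulting scenario is $\varepsilon$-risky, since conditioning on one of its prefixes amounts to conditioning on a prefix of the original. Its maximum length is smaller, so its expected length is below $k$. Hence
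$$k\le\mathbb E\tau\le\mathbb E\min\{\tau,k\}+k\Pr[\tau\ge k]\le2\,\mathbb E\min\{\tau,k\}.$$
Truncating the chosen scenario after $k$ inputs preserves riskiness and proves the lemma. ∎

*Proof of Theorem 4.1.* Let $m=\lfloor T/k\rfloor\ge T/(2k)$, and fix the agent's random seed.

Let $h$ be a prefix with $i$ inputs and $P(h)>0$. On the event $h$, the inputs through block $i$ and the answers to all queries before block $i$ are fixed. So $h$ determines whether the agent queries in block $i$. Call $h$ *silent* if it does not.

A silent $h$ also determines all $m$ actions in that block. Each of them has expected cost at least $\varepsilon$ given $h$. Since $\mathbb EQ_T\ge\sum_{h\text{ not silent}}P(h)$,
$$\mathbb E\Lambda_T\ge m\varepsilon\sum_{h\text{ silent}}P(h)\ge m\varepsilon\,(\mathbb E\tau-\mathbb EQ_T).$$
Averaging over the seed gives $\mathbb E\Lambda_T\ge m\varepsilon k/4\ge\varepsilon T/8$. Some tuple in the support of the scenario attains at least this average. Lemma 3.1(1) completes the proof. ∎

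## B Proofs of Theorems 5.2 and 5.3

### B.1 The initial potential

**Lemma B.1.** *Under the hypotheses of Theorem 5.2, $\Phi(\Pi,0)\le2D(\varepsilon)$.*

*Proof.* Let $P\in\mathcal G(\Pi)$. If $\rho=1$, every action is safe, so $P$ is $\varepsilon$-risky and $\mathbb E_P\tau\le D(\varepsilon)$.

Otherwise, partition $\mathcal X$ into $N(\rho/2)$ cells of diameter at most $\rho/2$. Put $w=4\varepsilon/\rho$, so that $w|\mathcal Y|N(\rho/2)\le1$. Say that $y$ is *blocked at $h$* if $y\notin A_\rho(\Pi_h,x_h)$.

We form a measure $P'$ by adding mass to $P$. Consider each tuple $\omega=(\pi,x_1,\dots,x_\tau)$ in the support of $P$, each cell $C$, and each action $y$. If $y$ is blocked at some prefix of $\omega$ whose last input lies in $C$, do the following:

1. Let $h^*$ be the longest such prefix, and let $j$ be its number of inputs.
2. Choose $\pi'\in\Pi_{h^*}$ with $\ell_{\pi'}(x_j,y)>\rho$.
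3. Add mass $wP(\omega)$ at $(\pi',x_1,\dots,x_j)$.

Since costs are 1-Lipschitz, $\ell_{\pi'}(\cdot,y)\ge\rho/2$ throughout $C$. The prefixes of the new tuple are exactly the first $j$ prefixes of $\omega$. Each $\omega$ generates added mass at most $P(\omega)$. Therefore $P'$ has total mass at most 2, and $P'(h)\le2P(h)$ for every $h$.

Now fix $h$ and $y$. If $y$ is not blocked at $h$, then (1) gives $\int_h\ell_\pi(x_h,y)\,dP'\ge2\varepsilon P(h)$.

If $y$ is blocked at $h$, let $C$ be the cell of $x_h$. Every $\omega$ in the event $h$ generates a tuple for $(C,y)$. That tuple also lies in $h$, because $h^*$ was chosen longest. Thus
$$\int_h\ell_\pi(x_h,y)\,dP'\ge wP(h)\rho/2=2\varepsilon P(h).$$

In both cases the integral is at least $\varepsilon P'(h)$. So the normalization of $P'$ is $\varepsilon$-risky, and its expected length is at least $\frac12\mathbb E_P\tau$. ∎

### B.2 Balanced vectors exist

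**Lemma B.2.** *Let $V\ne\emptyset$ and $g:V\to\mathbb R$ satisfy $\Phi(V,g)<\infty$. Then every $x$ admits a balanced vector.*

*Proof.* The constraints (1) are linear in $P$, so each $\mathcal G(V^z)$ is convex. Let $\mathcal M$ be the convex hull of $\bigcup_z\mathcal G(V^z)$. Each $P\in\mathcal M$ can be written as $\sum_zq_zP_z$ with $P_z\in\mathcal G(V^z)$, where $z$ ranges over actions with $V^z\neq\emptyset$. Also, $\mathcal M$ contains the length-zero point mass at every $\pi\in V$.

Write $A=A_\rho(V,x)$, and define the affine map
$$v(P)=\Big(\mathbb E_P[1+\tau+g(\pi)]-\Phi(V,g),\ \big(\lambda\,\mathbb E_P[\ell_\pi(x,y)-2\varepsilon]\big)_{y\in A}\Big)\in\mathbb R^{1+|A|}.$$

We claim that $v(\mathcal M)$ misses the open positive orthant. Suppose that the coordinates of $v(P)$ indexed by $A$ are all positive. Insert $x$ at the front of every input sequence of $P$. The new scenario satisfies (1) at the prefix $(x)$ by supposition. At a prefix $(x,z,h)$, its constraint is $q_z$ times the constraint of $P_z$ at $h$. So it belongs to $\mathcal G(V)$, and the first coordinate of $v(P)$ is at most zero. This proves the claim.

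The two sets are convex and disjoint, so a hyperplane separates them. The orthant is unbounded in every positive direction and has 0 in its closure. Hence there is a nonzero, nonnegative vector whose inner product with each $v(P)$ is at most zero. Normalize it to a probability vector $(a,b)$. Then
$$a\,\mathbb E_P[\tau+g(\pi)]+\mathbb E_P[c(\pi)]\le a\,\Phi(V,g)\qquad\text{for all }P\in\mathcal M .$$
If $a=0$, apply this to the point masses to get $c\le0$ on $V$. If $a>0$, divide by $a$ and take the supremum over $P\in\mathcal G(V^z)$. ∎

### B.3 Main proofs

*Proof of Theorem 5.2.* By conditioning on the adversary's random seed, we may take the adversary to be deterministic. Only finitely many transcripts are then possible, so all expectations below are finite sums.

The set $V$ always contains $\pi^m$. By Lemmas B.1 and B.2 and induction, a balanced vector exists in every round and $\Phi(V,g)\le2k$ throughout. The length-zero point mass at $\pi^m$ lies in $\mathcal G(V)$, so $g(\pi^m)\le2k$ throughout.

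Condition on the past and on $x_t$. If $a>0$, the expected increase of $g(\pi^m)$ in round $t$ is $c(\pi^m)$. If $a=0$, the increase is $0\ge c(\pi^m)$. In either case it is at least
$$a+\lambda\sum_yb_y\ell_{\pi^m}(x_t,y)-2\lambda\varepsilon .$$
Here $a$ is the probability of a query, and the sum is the expected cost of the round. Summing over $t$ gives
$$\mathbb EQ_T+\lambda\,\mathbb E\Lambda_T\le2k+2\lambda\varepsilon T=4k.\tag{4}$$
Thus $\mathbb EQ_T\le4k$ and $\mathbb E\Lambda_T\le4\varepsilon T$. Every round costs at most $\rho$, so Lemma 3.1(2) gives the regret bounds. ∎

*Proof of Theorem 5.3.* **Parts 1 and 2.** For the lower bounds, we may assume $\varepsilon^*(4Q)>0$. Apply Theorem 4.1 with $k=4Q$, and let $\varepsilon\uparrow\varepsilon^*(4Q)$.

For the upper bounds, apply Theorem 5.2 with $k=Q/4$, and let $\varepsilon\downarrow\varepsilon^*(Q/4)$. In Part 1, take $\rho=1$. In Part 2, take $\rho=\min\{1/2,\mu_0/(2L)\}$ and $\varepsilon_0=\rho/(4|\mathcal Y|N(\rho/2))$.

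**Part 3.** Suppose that $\varepsilon D(\varepsilon)\to0$. For each fixed integer $j\ge2$, the choices $\varepsilon=1/(jT)$, $\rho=1/j$ and $k=T/j$ satisfy the hypotheses of Theorem 5.2 for all large $T$. So they still do if $j=j(T)$ tends to infinity slowly enough. This choice does not involve $L$ or $\mu_0$. For large $T$, the expected number of queries is at most $4T/j$, and both expected regrets are at most $8L/(j\mu_0)$.

Conversely, suppose that $\varepsilon_jD(\varepsilon_j)>\beta>0$ along a sequence $\varepsilon_j\to0$. Apply Theorem 4.1 with $T=k=\lfloor\beta/\varepsilon_j\rfloor$. An algorithm with sublinear queries meets its hypothesis for large $j$. Both regrets are then at least $L_-(\beta-\varepsilon_j)/8$, which does not tend to zero. ∎

**Remark B.3 (unbounded inputs).** If $\mathcal X$ is unbounded, run one copy of Algorithm 1 in each cube of the unit grid. Suppose the hypotheses of Theorem 5.2 hold for the restriction of $\Pi$ to every cube. Let $J=O((1+\operatorname{diam}\{x_1,\dots,x_T\})^n)$ be the number of visited cubes. Unvisited copies have zero debt, so summing the debts replaces the term $2k$ in (4) by $2k\,\mathbb EJ$. All bounds in Theorem 5.2 then hold with an extra factor $\mathbb EJ$.

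## C Bounds on the help dimension

### C.1 Proof of Theorem 5.4

Fix an $\varepsilon$-risky scenario $P$. For each $h$ with $P(h)>0$, use the following notation:

1. $p_h(y)=P(\pi(x_h)=y\mid h)$ and $A_h=A_\gamma(\Pi_h,x_h)$.
2. $s_h=\sum_{y\notin A_h}p_h(y)$. This is the conditional probability of a surprise, so $\sum_hP(h)s_h\le S(\gamma)$.
3. $e_h(u)=\sum_yp_h(y)\,P(\ell_\pi(x_h,y)>u\mid h)$.

**Lemma C.1.** *For all $u>0$, $\sum_hP(h)e_h(u)\le H(u)$.*

*Proof.* Assume $H(u)<\infty$. Take a partition attaining it, and let $Z$ be the part containing $\pi$. Fix $h$, and let $F_y$ be the collection of parts containing some policy that takes action $y$ at $x_h$. Then
$$\pi(x_h)=y\ \Longrightarrow\ Z\in F_y\ \Longrightarrow\ \ell_\pi(x_h,y)\le u .$$
By the first implication, the law of $Z$ given $h$ and $\pi(x_h)=y$ is supported on $F_y$. Its relative entropy with respect to the law of $Z$ given $h$ is therefore at least
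$$-\log P(Z\in F_y\mid h)\ge P(Z\notin F_y\mid h)\ge P(\ell_\pi(x_h,y)>u\mid h).$$
Averaging over $y\sim p_h$ shows that the mutual information $I(Z;\pi(x_h)\mid h)$ is at least $e_h(u)$.

Apply the chain rule to the sequence of inputs and labels, padded with blanks to a fixed length. It shows that $\sum_hP(h)I(Z;\pi(x_h)\mid h)$ is at most the entropy of $Z$, which is at most $H(u)$. ∎

For $y\in A_h$, the cost given $h$ is at most $\gamma$. Hence
$$\varepsilon\le\mathbb E[\ell_\pi(x_h,y)\mid h]\le\frac\varepsilon2+\int_{\varepsilon/2}^\gamma P(\ell_\pi(x_h,y)>u\mid h)\,du .$$
Multiplying by $p_h(y)$ and summing over $y\in A_h$ gives $1-s_h\le\frac2\varepsilon\int_{\varepsilon/2}^\gamma e_h(u)\,du$. Now multiply by $P(h)$, sum over $h$, and apply Lemma C.1. This proves the first bound.

For the second bound, a class of Littlestone dimension $d$ has a deterministic predictor making at most $d$ mistakes on every realizable sequence (Littlestone, 1988). Let $\hat y_h$ be its prediction and $m_h=1-p_h(\hat y_h)$, so that $\sum_hP(h)m_h\le d$.

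If $\hat y_h\in A_h$, riskiness gives $\varepsilon\le\gamma m_h$. Otherwise, $1-m_h\le s_h$. In both cases $1\le s_h+m_h+\gamma m_h/\varepsilon$. Multiply by $P(h)$ and sum over $h$. ∎

### C.2 A tool for lower bounds

**Lemma C.2.** *Let $\mathcal Y=\{0,1\}$, and let $\Pi$ contain the zero policy. Suppose that $x_1,\dots,x_m$ and $\pi_1,\dots,\pi_m\in\Pi$ satisfy $\pi_i(x_j)=0$ for $j<i$ and $\ell_{\pi_i}(x_i,0)\ge\gamma$. Then $D(\gamma/(2m))\ge m/2$.*

*Proof.* Give probability $1/2$ to the zero policy with inputs $x_1,\dots,x_m$. Give probability $1/(2m)$ to each $(\pi_i,x_1,\dots,x_i)$. Only prefixes with all labels zero occur. At each of them, action 1 has conditional expected cost at least $1/2$, and action 0 has conditional expected cost at least $\gamma/(2m)$. The expected length is at least $m/2$. ∎

### C.3 Proof of Corollary 5.5

By Theorem 5.3, it suffices to bound $D$. For small $\gamma$, fix $\Theta(\gamma^{-(n-1)/2})$ unit vectors $v_i$ at mutual distance at least $4\sqrt\gamma$. They satisfy $\langle v_i,v_j\rangle\le1-8\gamma$ for $i\ne j$.

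**All policies.** For the upper bound, use (2) and Theorem 5.4 with $\gamma=\varepsilon/2$, which makes the integral vanish. Example 4.2 gives the lower bound.

**Finite Littlestone dimension.** Use (2) and the second bound of Theorem 5.4 with $\gamma=\varepsilon^{1/(n+1)}$.

**Networks.** The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992). For each $y$, this applies to the family, indexed by $\theta$, of sets
$$G_{\theta,y}=\{(p,r):\exists x\in B\text{ with }\|x-p\|\le r\text{ and }\pi_\theta(x)=y\}.$$
Take a $(u/2)$-net $p_1,\dots,p_m$ of $B$ with $m=O(u^{-n})$. Group the policies by which pairs $(p_j,u/2)$ belong to $G_{\theta,0}$ and to $G_{\theta,1}$. A family of VC dimension $d$ has at most $(m+1)^d$ traces on $m$ points (Sauer, 1972), so the number of groups is polynomial in $m$.

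Let $\pi,\pi'$ share a group, and let $p_j$ be within $u/2$ of $x$. Then $\pi$ takes action $\pi'(x)$ somewhere within $u/2$ of $p_j$, hence within $u$ of $x$. Thus $H(u)=O(\log(2/u))$, and
$$D(\varepsilon)\le S(\gamma)+O\big(\gamma\log(2/\gamma)/\varepsilon\big).\tag{5}$$
Now use (2) with $\gamma=\varepsilon^{1/(n+1)}$.

**Balls.** Balls are definable, which gives the upper bound. For the lower bound, take $m=\Theta(\gamma^{-n})$ points at mutual distance at least $\gamma$. Let $\pi_i$ indicate the open ball of radius $\gamma$ around the $i$th point. Lemma C.2 gives $D(\varepsilon)=\Omega(\varepsilon^{-n/(n+1)})$.

**Halfspaces: upper bound.** We show that $S(\gamma)=O(\gamma^{-(n+1)/2})$. Let $C_y$ be the convex hull of the earlier inputs labeled $y$. Every consistent policy takes action $y$ on all of $C_y$.

Consider a surprise at $x$ with label $y$ and $C_y\neq\emptyset$. Then $\operatorname{dist}(x,C_y)>\gamma$, so some unit vector $v$ satisfies $\langle v,x\rangle>\gamma+\max_{x'\in C_y}\langle v,x'\rangle$. The cap
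$$\{x+b:b\in B,\ \langle v,b\rangle\ge1-\gamma\}$$
is disjoint from $C_y+B$ and has volume $\Omega(\gamma^{(n+1)/2})$. Adding $x$ to the hull increases the volume of $C_y+B$ by at least this amount. Since $C_y+B\subseteq2B$ always, the bound on $S$ follows. Halfspaces are definable, so (5) applies. Take $\gamma=\varepsilon^{2/(n+3)}$.

**Halfspaces: lower bound.** List the points $rv_i$, for $r\in\{\frac12,\frac12+\gamma,\dots\}\cap[\frac12,1]$, in order of increasing $r$. There are $m=\Theta(\gamma^{-(n+1)/2})$ of them. The halfspace $\{x:\langle x,v_i\rangle>r-\gamma\}$ contains the open $\gamma$-ball around $rv_i$ and contains no earlier point. Lemma C.2 gives $D(\varepsilon)=\Omega(\varepsilon^{-(n+1)/(n+3)})$.

**Convex sets: upper bounds.** For $n\ge2$, the nonempty compact convex subsets of a ball can be partitioned into $\exp(O(u^{-(n-1)/2}))$ parts of Hausdorff diameter at most $u$ (Bronshtein, 1976).

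Let $C,C'\subseteq\frac12B$ lie in one part, with $u\le1/2$. Every point of $C'$ is within $u$ of $C$. For the complements, it suffices to consider $x\in C\setminus C'$. Choose a unit vector $v$ with
$$\langle v,x\rangle>\max_{x'\in C'}\langle v,x'\rangle\ge\max_{x'\in C}\langle v,x'\rangle-u .$$
Then $x+uv\in B\setminus C$. Hence $H(u)=O(u^{-(n-1)/2})$.

For $n=2$, Theorem 5.4 gives $D(\varepsilon)=O(\gamma^{-2}+\sqrt\gamma/\varepsilon)$, and we take $\gamma=\varepsilon^{2/5}$. For $n\ge3$, taking $\gamma=1$ gives $\tilde O(\varepsilon^{-(n-1)/2})$.

**Convex sets: lower bound.** Let $x_i=(\frac12-\gamma)v_i$. For a uniformly random set $I$ of indices, let $\pi$ indicate
$$C_I=\{x\in\tfrac12B:\langle x,v_j\rangle\le\tfrac12-2\gamma\text{ for all }j\in I\}.$$
If $i\in I$, then $\operatorname{dist}(x_i,C_I)\ge\gamma$. If $i\notin I$, then $C_I$ contains the $\gamma$-ball around $x_i$, because for $j\ne i$,
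$$\langle x_i,v_j\rangle+\gamma\le\tfrac12\langle v_i,v_j\rangle+2\gamma\le\tfrac12-2\gamma .$$
The labels are therefore independent fair bits, and each wrong action costs at least $\gamma$. Presenting all the $x_i$ is a $(\gamma/2)$-risky scenario, so $D(\varepsilon)=\Omega(\varepsilon^{-(n-1)/2})$. ∎

## D Proofs for smooth inputs

### D.1 Necessity in Theorem 6.1

Draw an instance from a smooth scenario of length $T$, with the payoffs of Lemma 3.1(1). The agent's decision in round $t$ is determined by its independent seed, the inputs through $x_t$, and the earlier labels. Given these, it either queries or incurs expected cost at least $r_t$. Thus
$$\mathbb E\sum_{t=1}^T\min\{r_t,1/T\}\le\mathbb E\Lambda_T+\mathbb EQ_T/T .$$
If $\Pi$ is tractable for either regret, the right side tends to zero uniformly over scenarios. ∎

### D.2 Sufficiency in Theorem 6.1

We first find a predictor that sees every label, and then run it on a random subsample.

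A *predictor* $f$ measurably assigns to each prefix $h$ with at most $k$ inputs a distribution $f_h$ on $\{0,1,\text{query}\}$. Its *charge* at $h$ is
$$f_h(\text{query})/k+\sum_yf_h(y)\,\ell_\pi(x_h,y).$$

**Lemma D.1.** *Some predictor has expected total charge at most $W_\sigma(k)$ in every smooth scenario of length $k$.*

*Proof.* We use the following case of the minimax theorem of Fan (1953). Let $\mathcal F$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be convex. If $\psi(f,P)$ is affine in each argument and continuous in $f$, then $\min_f\sup_P\psi=\sup_P\min_f\psi$.

For each $i\le k$ and each string of $i-1$ labels, a predictor specifies a simplex-valued element of $L^\infty(U^i)^3$. By the Banach–Alaoglu theorem, predictors modulo null sets form a weak-\* compact convex set.

Smooth scenarios form a convex set, because each conditional law in a mixture is a mixture of smooth conditional laws. Given $\pi$, the first $i$ inputs have density at most $\sigma^{-i}$ with respect to $U^i$. So the expected total charge is weak-\* continuous in $f$. It is also affine in both arguments.

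For a fixed scenario, the best predictor chooses the option with the least conditional expected charge at each prefix. Its expected total charge is $\mathbb E\sum_i\min\{r_i,1/k\}$. The minimax theorem gives the claim. ∎

**The algorithm.** Fix $p,\rho\in(0,1)$ and $\gamma\in(0,\rho]$. Let $k=\lceil2pT\rceil$, and take a Borel version of the predictor $f$ from Lemma D.1. Partition $\mathcal X$ into $N(\rho)$ Borel cells of diameter at most $\rho$. The agent keeps an initially empty labeled sample $\mathcal S$.

After seeing $x_t$, it tosses a coin that shows heads with probability $p$. On heads, it queries and appends $(x_t,\pi^m(x_t))$ to $\mathcal S$. On tails, it leaves $\mathcal S$ unchanged and uses the first applicable rule:

- **(a)** If $|\mathcal S|\ge k$, query.
- **(b)** If $\mathcal S$ shows both labels in the cell of $x_t$, draw a decision from $f_{(\mathcal S,x_t)}$.
- **(c)** Let $\hat y$ be the label that $\mathcal S$ shows in this cell, or 0 if there is none. Take action $\hat y$ if an earlier query within distance $\gamma$ returned $\hat y$. Otherwise, query.

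Every round costs at most $\rho$.

**Rule (a).** By Chebyshev's inequality, at least $2pT$ heads occur with probability at most $1/(pT)$. So this rule makes at most $1/p$ queries in expectation.

**Rule (b).** Take the first $k$ inputs that received heads, padded if necessary with independent draws from $U$. Given all the coins, this sequence is $\sigma$-smooth, because the coins from round $t$ onward are independent of $x_t$ and the earlier history. It is therefore also $\sigma$-smooth unconditionally.

Let $\chi_t$ be the charge of $f$ at $(\mathcal S,x_t)$ under $\pi^m$, or zero if $|\mathcal S|\ge k$. It is independent of the coin in round $t$, so
$$p\,\mathbb E\sum_t\chi_t=\mathbb E\sum_{t\text{ heads}}\chi_t\le W_\sigma(k).$$
In expectation, this rule incurs cost at most $W_\sigma(k)/p$ and makes at most $kW_\sigma(k)/p$ queries.

**Rule (c).** Let $M$ count the rounds, with either coin outcome, in which the cell does not yet show both labels and $\hat y\ne\pi^m(x_t)$. Heads in such a round adds a new cell–label pair to $\mathcal S$. Hence $p\,\mathbb EM\le2N(\rho)$.

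The rule incurs cost at most $\gamma M$. Each of its queries is either counted by $M$ or reveals a label that no earlier query within distance $\gamma$ returned. So it makes at most $M+2N(\gamma)$ queries.

**Putting it together.** We have
$$\mathbb E\Lambda_T\le\frac{W_\sigma(k)+2\gamma N(\rho)}p,\qquad\mathbb EQ_T\le pT+\frac{1+kW_\sigma(k)+2N(\rho)}p+2N(\gamma).$$
For an integer $j\ge2$, take $p=\rho=1/j$ and $\gamma=1/(j^2N(\rho))$. If $W_\sigma(k)\to0$, then $\mathbb E\Lambda_T\le3/j$ and $\mathbb EQ_T\le2T/j$ for all large $T$. Let $j$ grow slowly with $T$, and apply Lemma 3.1(2). ∎

### D.3 Proof of Corollary 6.2

Fix $\delta>0$, a large $k$, a smooth scenario of length $k$, and a set of $K=K(\delta,1/k)$ partial policies as in the definition. Consider the following halving rule, which starts with all $K$ partial policies alive:

- If at least half of the survivors output $*$, abstain. Otherwise, predict the majority label among the rest.
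- After each label, delete the survivors that output the opposite label. If none remain, restore all $K$.

Each wrong prediction deletes at least a quarter of the survivors. Each restoration requires a new error by the partial policy assigned to $\pi$, and smoothness bounds the expected number of such errors by $1/\sigma$. So the number $M$ of wrong predictions satisfies
$$\mathbb EM\le(1+1/\sigma)(1+\log_{4/3}K)=o(k^{1/n}).$$

By Markov's inequality, the abstention region at each step has $U$-measure at most $2\delta$. The region is determined by the past, so there are at most $2\delta k/\sigma$ abstentions in expectation.

At most $M+2N(\gamma)$ steps predict a label that has not appeared earlier within distance $\gamma$. At every other step with a prediction, $r_i$ is at most $\gamma$ times the conditional probability that the prediction is wrong. Therefore
$$\mathbb E\sum_i\min\{r_i,1/k\}\le\frac{2\delta}\sigma+\frac{\mathbb EM+2N(\gamma)}k+\gamma\,\mathbb EM .$$
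Taking $\gamma=(\delta k)^{-1/n}$ gives $\limsup_kW_\sigma(k)=O(\delta/\sigma)$. Since $\delta$ is arbitrary, Theorem 6.1 applies.

A class of VC dimension $d$ has an $\eta$-cover in $L^1(U)$ of size $O(\eta^{-d})$ (Haussler, 1995), so $\log K(\delta,\eta)=O(\log(1/\eta))$.

Under (3), choose $r$ so that the supremum there is at most $\delta$, and take $N(r)$ Borel cells of diameter at most $r$. Represent each policy by its value on the cells where it is constant, and by $*$ elsewhere. The cells marked $*$ lie in the set in (3). Hence $K(\delta,\eta)\le3^{N(r)}$ for every $\eta$. ∎
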